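# TWICE: Optimal distributed ridge prediction at known targets in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data stored on several machines are often used to answer a few specific questions, such as predicting the outcome of a given patient or estimating one coefficient. How much communication does this take? We study a random-effects linear model whose dimension $p$ is proportional to the local sample sizes. We find the limiting risk of the best protocol, with no restriction on the form of its messages.

**A known target doubles the rounds:** With superlinear and subquadratic communication, $T$ rounds spent on a known linear functional are worth exactly $2T$ rounds spent without knowing it. No protocol gains more.

**Five regimes:** For $m$ targets, the optimal risk has five plateaus, separated by budgets of order $m$, $p$, $mp$ and $p^2$ bits. On the second plateau, one-shot weighted ridge regression is optimal among protocols with any number of rounds.

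The doubling is attained by a TWo-way Iterative Combination Estimator (TWICE). For uncorrelated features and signal-to-noise ratio $\alpha^2$, the WONDER algorithm of Dobriban and Sheng is within a factor $1+\alpha^2$ of the centralized risk. With one more vector per machine and no interaction, TWICE is within a factor $1+\alpha^2\min(p/n,1)$ at the target.

## 1 Introduction

Large datasets are often held at several sites that can exchange only short messages. Most theory for this setting asks how well the sites can estimate an entire model. In applications the question is often narrower, and it is known before the analysis starts. A group of hospitals may want a prediction for one patient, or the effect of one drug after adjusting for thousands of other variables.

Dobriban and Sheng (2020) gave a precise analysis of a basic method in high dimensions. Each machine fits ridge regression, and a server takes a weighted sum of the fits. Their algorithm, WONDER, keeps a positive efficiency even with infinitely many machines. However, that efficiency is low when the signal is strong and the total sample size $n$ is large compared to $p$. They asked whether the weighted sum can be improved in a simple way.

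This leads to two questions:

1. Can the machines do better if they know what is to be predicted?
2. What is the smallest risk that any method can attain with $T$ rounds and $B$ bits?

Both answers involve one explicit sequence of risks $\mathcal M^{(0)},\mathcal M^{(1)},\mathcal M^{(2)},\dots$, whose index we call the *level*. Level zero is the risk without data. For uncorrelated features, level one is the risk of WONDER, and the levels decrease to the centralized risk $\mathcal M^{(\infty)}$. Our findings are as follows.

1. **A known target doubles the rounds.** For one target and $p\ll B\ll p^2$, the optimal risk after $T$ rounds is $\mathcal M^{(2T)}$. The lower bound covers all protocols, although they need to output only one number.

2. **Rounds after the query count twice.** If a test point arrives after $a$ rounds and $d$ more rounds follow, the optimal risk is $\mathcal M^{(a+2d)}$.

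3. **There are five regimes.** For $m$ targets, the optimal level is $0$, $1$, $T$, $2T$ or $\infty$. It changes when $B$ crosses $m$, $p$, $mp$ and $p^2$.

4. **The infinite-worker limit improves.** As $p/n\to0$, the efficiency of WONDER with many machines tends to $1/(1+\alpha^2)$. The efficiency of the best one-shot method at a known target tends to one.

Section 2 gives the finite sample identities behind our method. Section 3 contains the main theorems, which allow a different covariance matrix on each machine. Section 4 treats identity covariance, Section 5 states the one-shot algorithm, and Section 6 gives numerical values. The proofs are in Section 7.

### 1.1 Related work

The closest work is Dobriban and Sheng (2020), whose model we use. Dobriban and Sheng (2021) study one-shot and iterative averaging for least squares. Jeon et al. (2019) analyze related fusion rules for wireless receivers. Lecoiu et al. (2026) find the best linear aggregate of local spectral shrinkage estimators. These papers study particular classes of methods, whereas we optimize over all protocols. The Bayesian committee machine (Tresp, 2000) also uses known test points. It combines the local posteriors at those points, while our method sends a $p$-dimensional vector for each target.

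Duchi et al. (2014), Braverman et al. (2016) and Barnes et al. (2020) prove statistical lower bounds under bit constraints. These bounds determine rates, and do not see the cost of not knowing the other machines' designs. From Barnes et al. we take the strategy of bounding the Fisher information of a transcript and applying the van Trees inequality (Gill and Levit, 1995).

In optimization, Arjevani and Shamir (2015) prove multi-round lower bounds under a structural assumption on the algorithm, and an unrestricted bound for one round. They ask for unrestricted multi-round bounds. Our results give such a bound even for one coordinate of the solution. Vempala et al. (2020) and Ghadiri et al. (2024) study the worst-case bit complexity of regression. Celentano et al. (2020) find exact optimal risks within the class of first order methods.

The ingredients of our algorithm are classical. Its forward part is expectation propagation (Minka, 2001; Opper and Winther, 2005; Rangan et al., 2019), applied to partitioned data as in Vehtari et al. (2020). Adjoint iterations are known to double the order of accuracy of linear functionals (Pierce and Giles, 2000; Golub and Meurant, 2010), and debiased estimators use a similar correction (Zhang and Zhang, 2014). Our main contribution is the proof that this combination cannot be improved. Guruswami and Onak (2016) prove a lower bound of a related kind for combinatorial problems in which two chains of pointers meet.

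## 2 Finite sample results

There are $k\ge2$ machines. Machine $i$ holds an $n_i\times p$ matrix $X_i$ and the outcomes
$$Y_i=X_i\beta+\varepsilon_i,\qquad \beta\sim\mathcal N(0,\sigma^2\alpha^2I_p/p),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I_{n_i}).$$
The designs, the noise vectors and $\beta$ are independent. We write $n=\sum_in_i$, $\gamma_i=p/n_i$ and $\gamma=p/n$. It is convenient to standardize:
$$\theta=\frac{\sqrt p}{\sigma\alpha}\beta,\qquad H_i=\frac{\alpha^2}{p}X_i^\top X_i,\qquad b_i=\frac{\alpha}{\sigma\sqrt p}X_i^\top Y_i .$$
Then $\theta\sim\mathcal N(0,I)$, and $b_i-H_i\theta\sim\mathcal N(0,H_i)$ given $\theta$ and $X_i$. The centralized ridge estimator $(I+\sum_iH_i)^{-1}\sum_ib_i$ is the posterior mean of $\theta$.

A *target* is a vector $x$, and our goal is to estimate $x^\top\theta$. Prediction at a test point $x_*$ corresponds to $x=\sigma\alpha x_*/\sqrt p$. A single coefficient corresponds to a multiple of a basis vector.

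Fix positive semidefinite matrices $J_{i,t}$ with $J_{i,0}=0$. We think of $J_{i,t}$ as the precision contributed by machine $i$ after $t$ rounds, and choose it in Section 3. Define
$$\Lambda_{i,t}=I+\sum_{j\ne i}J_{j,t},\qquad V_t=\Big(I+\sum_jJ_{j,t}\Big)^{-1},\qquad W_{i,t}=(J_{i,t+1}-H_i)(\Lambda_{i,t}+H_i)^{-1}.$$

The *forward recursion* starts from $h_{i,0}=0$ and sets
$$h_{i,t+1}=b_i+W_{i,t}\Big(b_i+\sum_{j\ne i}h_{j,t}\Big),\qquad \hat\theta^{(t)}=V_t\sum_ih_{i,t}.$$
Each step takes one local ridge regression and one round. The first step gives $h_{i,1}=(I+J_{i,1})(I+H_i)^{-1}b_i$, so $\hat\theta^{(1)}$ is a weighted sum of local ridge estimators.

The *backward recursion* of level $r$ and depth $d\le r$ starts from the target. It sets $u_{i,0}=V_rx$ and, for $1\le s\le d$,
$$w_{i,s}=W_{i,r-s}^\top u_{i,s-1},\qquad u_{i,s}=\sum_{j\ne i}w_{j,s}.$$
We also define
$$v=V_rx+\sum_{s=1}^d\sum_jw_{j,s},\qquad v_i=v-u_{i,d}=\sum_{s=1}^d(u_{i,s-1}+w_{i,s}).$$
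Machine $i$ can compute $v_i$ before it hears the last backward messages of the others.

**Theorem 1 (Forward-backward identities).** *For all data and all $0\le d\le r$,*
$$x^\top\hat\theta^{(r)}=\sum_i\big(v_i^\top b_i+u_{i,d}^\top h_{i,r-d}\big),\tag{1}$$
$$x=v+\sum_i\big(H_iv_i+J_{i,r-d}\,u_{i,d}\big).\tag{2}$$

The proof is in Section 7.1. The backward recursion does not involve the outcomes, so the two recursions can run at the same time. With $r=2T$ and $d=T$, identity (1) computes $x^\top\hat\theta^{(2T)}$ in $T$ rounds, where each machine adds the number $v_i^\top b_i$ to its last message. We call this method TWICE. Identity (2) will be the key to proving that it is optimal.

### 2.1 Addressing possible concerns

1. *How can a one-shot method beat optimal weighting?* The estimator in (1) is not a weighted sum of local estimators. It contains inner products between the messages of different machines.

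2. *Is announcing the target a hidden round?* The target carries no information about the data, and in a one-round protocol no machine hears from another. Theorem 2 also covers targets that are announced late.

## 3 Asymptotics under linear random-effects models

We first define the methods that we compete against. A *protocol* proceeds in rounds. In each round, all machines simultaneously broadcast a message. It may be any measurable function of the local data, the targets, the messages of earlier rounds, and public or private randomness. A protocol uses $B\ge1$ bits if, for fixed targets and randomness, its transcript takes at most $2^B$ values. A server without data reads the transcript and returns estimates $\hat y_1,\dots,\hat y_m$ for the targets $x_1,\dots,x_m$. The optimal risk is
$$\mathcal R(T,B)=\inf\ \frac1m\sum_{\ell=1}^m\mathbb E(\hat y_\ell-x_\ell^\top\theta)^2,$$
where the infimum is over protocols with $T\ge1$ rounds and $B$ bits. The choice $m=p$ and $x_\ell=\sigma\alpha e_\ell$ gives the estimation error $\mathbb E\|\hat\beta-\beta\|^2$.

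**Assumption 1.**

1. $X_i=Z_i\Sigma_i^{1/2}$, where the entries of the $Z_i$ are i.i.d. from a fixed law with mean zero and variance one. This law satisfies a logarithmic Sobolev inequality, as the Gaussian and uniform laws do.
2. The dimension $p$ tends to infinity with $k,\alpha,\sigma$ fixed. The ratios $\gamma_i$ and the eigenvalues of the $\Sigma_i$ are bounded away from zero and infinity. The parameters $\alpha,\sigma,\Sigma_1,\dots,\Sigma_k$ are known.
3. There are $1\le m\le p$ deterministic targets, and $\sum_\ell x_\ell x_\ell^\top\preceq CI$ for a constant $C$.

The bound in the last condition holds with high probability for test points drawn like the training points.

We now define the levels. Let $\rho_{i,0}=0$, and let $\rho_{i,t+1}$ be the solution $\rho>0$ of
$$\rho\Big(1+\frac{\alpha^2}{p}\operatorname{tr}\Big[\Sigma_i\Big(I+\sum_{j\ne i}\rho_{j,t}\Sigma_j+\rho\Sigma_i\Big)^{-1}\Big]\Big)=\frac{\alpha^2}{\gamma_i}.\tag{3}$$
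The left side increases from zero to infinity, so the solution is unique. TWICE uses $J_{i,t}=\rho_{i,t}\Sigma_i$. We set
$$\mathcal M^{(t)}=\frac1m\sum_\ell x_\ell^\top\Big(I+\sum_i\rho_{i,t}\Sigma_i\Big)^{-1}x_\ell,$$
and we let $\mathcal M^{(\infty)}$ be the risk of centralized ridge regression. We write $f\ll g$ when $f/g\to0$.

**Theorem 2 (A known target doubles the rounds).** *Suppose that Assumption 1 holds, that $m=1$, and that $p\ll B\ll p^2$.*

1. *For every fixed $T$,*
$$\mathcal R(T,B)=\mathcal M^{(2T)}+o(1).$$
2. *Let the target instead be random and independent of the data and of $\theta$, with $\|x\|\le C$ and $\mathbb Exx^\top\preceq CI/p$. Suppose it is revealed after $a$ rounds, and $d$ further rounds follow, where $a,d\ge0$ are fixed. Then the optimal risk is $\mathbb E\mathcal M^{(a+2d)}+o(1)$.*

*In both cases TWICE, with rounded messages, attains the optimum.*

The proof is in Section 7.6. With $d=0$, the second part identifies level $t$ as the best that $t$ rounds can achieve when the target is unknown. Thus the doubling compares two optimal risks, and does not depend on a choice of algorithm.

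The lower bound is the difficult part. A protocol that outputs one number need not learn any vector. It may also concentrate its effort on the direction $x$, so a bound on the trace of its Fisher information says nothing about its risk.

We therefore apply the van Trees inequality along the *random* direction $v$ from Section 2. For machine $i$, this direction splits as $v=v_i+u_{i,d}$. The machine knows $v_i$ in time to use it, and we allow it its full precision $H_i$ there. The vector $u_{i,d}$ is announced only in the last round, and we prove that $o(p^2)$ bits cannot anticipate it. Along it, the machine can supply only the precision $J_{i,T}$ that is available in a typical direction. Identity (2) says that $v$ is exactly the least favorable direction for these two precisions.

The backward messages cost of order $p$ bits per target. The next theorem shows that this cost is necessary, and describes the other budgets as well.

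**Theorem 3 (Optimal risk for any number of targets).** *Under Assumption 1, $\mathcal R(T,B)$ equals the following, up to $o(1)$.*

| Budget | Rounds | Optimal risk |
|---|---|---|
| $B\ll m$ | arbitrary | $\mathcal M^{(0)}$ |
| $m\ll B\ll p$ | arbitrary | $\mathcal M^{(1)}$ |
| $p\ll B\ll mp$ | $T$ fixed | $\mathcal M^{(T)}$ |
| $mp\ll B\ll p^2$ | $T$ fixed | $\mathcal M^{(2T)}$ |
| $p^2\ll B$ | arbitrary | $\mathcal M^{(\infty)}$ |

The proof is in Section 7.7. All five regimes occur when $1\ll m\ll p$. In the second regime, the machines can exchange predictions but not coefficient vectors. There a single weighted combination is optimal, and further interaction does not help.

## 4 Special case: identity covariance

Let $\Sigma_i=I$ for all $i$. Suppose that the aspect ratios converge, and denote their limits by $\gamma_i$ and $\gamma$. Then $1+\rho_{i,1}=\alpha^2/\phi(\gamma_i)$, where $\sigma^2\phi(\gamma_i)$ is the limiting risk of optimally tuned ridge regression on machine $i$. The estimator $\hat\theta^{(1)}$ gives that machine the weight $(1+\rho_{i,1})/(1+\sum_j\rho_{j,1})$. These are the weights of WONDER.

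### 4.1 Properties of the relative efficiency

The asymptotic relative efficiency of level $t$ is $\mathrm{ARE}_t=\lim\mathcal M^{(\infty)}/\mathcal M^{(t)}$. It does not depend on the targets.

**Proposition 4 (Properties of the levels).**

1. ***Monotonicity:*** *$\mathrm{ARE}_t$ increases strictly to one.*
2. ***Bounds for any number of machines:*** *For $t\ge1$,*
$$\mathrm{ARE}_t\ge\frac1{1+\alpha^2\min(\gamma,1)^{t-1}}\qquad\text{and}\qquad \mathrm{ARE}_t\ge1-\gamma^{-(t+1)}.$$
3. ***Infinite-worker limit:*** *If $\gamma_i=k\gamma$ and $k\to\infty$, then $\mathrm{ARE}_t\to z_t/z_\infty$, where*
$$z_0=\frac1{\alpha^2},\qquad z_{t+1}=\frac1{\alpha^2}+\frac{z_t}{\gamma(1+z_t)},\tag{4}$$
*and $z_\infty$ is the positive fixed point.*
4. ***Slow convergence at $n=p$:*** *For two machines with $\gamma_1=\gamma_2=2$, we have $\mathrm{ARE}_t\le(2t+1)/\alpha$.*

The proof is in Section 7.8. For $t=1$, the second part recovers the bounds $1/(1+\alpha^2)$ and $1-\gamma^{-2}$ of Dobriban and Sheng. For $t=2$, which takes one round at a known target, they become $1/(1+\alpha^2\min(\gamma,1))$ and $1-\gamma^{-4}$.

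### 4.2 Implications and limitations

Our results also apply to computing the ridge estimator itself. Since it is the posterior mean, Theorem 2 shows that any $T$-round protocol with $o(p^2)$ bits approximates its value at $x$ with mean squared error at least $\mathcal M^{(2T)}-\mathcal M^{(\infty)}-o(1)$.

In the last case of Proposition 4, the ridge problem has limiting condition number $\kappa=1+4\alpha^2$. Reaching efficiency $1/2$ then takes $T\ge(\alpha-2)/8$ rounds. So, for large $\kappa$, order $\sqrt\kappa$ rounds are necessary even for one coefficient, and even when the samples are i.i.d. across the machines.

Our distributional assumptions are stronger than the moment conditions under which WONDER was analyzed. We also assume that the model parameters are known. This strengthens the lower bounds, but in practice the algorithm needs estimates of them. We do not determine the risk when $B$ is of the same order as one of the four thresholds.

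## 5 TWICE: An algorithm for one-shot prediction

The general method is given in Section 2. For one round and identity covariance it takes the following form.

**Algorithm 1: TWICE, one round, isotropic design.**

*Input:* local statistics $(H_i,b_i)$ and a target $x$.

1. Solve (3) for $\rho_{i,1}$ and $\rho_{i,2}$. Set $\lambda_i=1+\sum_{j\ne i}\rho_{j,1}$ and $u=x/(1+\sum_j\rho_{j,2})$.
2. On machine $i$, compute
$$h_i=(1+\rho_{i,1})(H_i+I)^{-1}b_i,\qquad v_i=(\lambda_i+\rho_{i,2})(H_i+\lambda_iI)^{-1}u.$$
3. Send $h_i$, $v_i-u$ and the number $v_i^\top b_i$ to the server.

*Output:* $\hat y=\sum_iv_i^\top b_i+\sum_{i\ne j}(v_i-u)^\top h_j$.

Both vectors can be obtained from one singular value decomposition of $X_i$. Hence the computational cost is essentially that of WONDER.

## 6 Numerical illustration

The table shows efficiencies in the infinite-worker limit. The entries are evaluations of (4), not simulations.

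| $\gamma$ | $\alpha^2$ | WONDER | TWICE, one round | TWICE, two rounds |
|---|---|---|---|---|
| 0.01 | 4 | 0.204 | 0.963 | 1.000 |
| 0.1 | 1 | 0.594 | 0.948 | 1.000 |
| 0.1 | 4 | 0.243 | 0.773 | 0.997 |
| 0.5 | 4 | 0.456 | 0.728 | 0.960 |

The gain is largest for strong signals and small $\gamma$, which is where weighted averaging is least efficient.

## 7 Appendix

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. Constants $C$ may depend on $k$, $\alpha$ and the bounds in Assumption 1. From Section 7.5 on, they may also depend on the number of rounds when it is fixed. They never depend on $p$, $B$, the protocol, or the small parameters $\delta$ and $\eta$. We prove all limits along arbitrary sequences of protocols and targets, so they hold uniformly.

### 7.1 Proof of Theorem 1

For $d=0$ we have $v_i=0$ and $v=u_{i,0}=V_rx$, and both identities follow from the definitions. We show that their right sides do not change when the depth goes from $s-1$ to $s$. Put $t=r-s$.

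For (1), the forward recursion gives
$$\sum_iu_{i,s-1}^\top h_{i,t+1}=\sum_i(u_{i,s-1}+w_{i,s})^\top b_i+\sum_ju_{j,s}^\top h_{j,t}.$$

For (2), the definition of $w_{i,s}$ is equivalent to $H_i(u_{i,s-1}+w_{i,s})+\Lambda_{i,t}w_{i,s}=J_{i,t+1}u_{i,s-1}$. Summing over $i$ gives
$$\sum_iJ_{i,t+1}u_{i,s-1}=\sum_iw_{i,s}+\sum_iH_i(u_{i,s-1}+w_{i,s})+\sum_jJ_{j,t}u_{j,s}.$$
These are the two required equalities. ∎

### 7.2 Reductions and concentration

From now on we multiply $X_i$ by $\alpha/\sqrt p$ and $Y_i$ by $1/\sigma$. Thus $Y_i=X_i\theta+\varepsilon_i$ with standard Gaussian noise, and $H_i=X_i^\top X_i$.

**Bounded designs.** The entries of $Z_i$ are sub-Gaussian, so there is a $c_0$ with $\mathbb P(\|Z_i\|\ge c_0\sqrt p)\to0$ (Vershynin, 2018, Section 4.4). Replace $Z_i$ by its Frobenius projection onto the convex set $\{\|Z\|\le c_0\sqrt p\}$. The event $\|Z_i\|\ge c_0\sqrt p$ is the same for the old and the new matrix, and outside it they coincide.

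Let each machine report this event with one bit, and let the server return zero if it is reported. This converts a protocol for either model into one for the other, at a cost of $k$ bits and $o(1)$ in risk. The centralized risk also changes by $o(1)$. So we may work in the new model, where $0\preceq H_i\preceq LI$ for a constant $L\ge1$.

**Concentration.** The projection is a contraction, so $H_i$ is a $C/\sqrt p$-Lipschitz function of the original entries in Frobenius norm. A logarithmic Sobolev inequality tensorizes, and it implies the Poincaré inequality and the $L^1$ transportation inequality with dimension-free constants (Bobkov and Götze, 1999; Ledoux, 2001). Let $\mu_i$ be the law of $H_i$. Then, for smooth $f$ and any probability measure $\nu$,
$$\operatorname{Var}f(H_1,\dots,H_k)\le\frac Cp\,\mathbb E\|\nabla f\|_F^2,\qquad \operatorname{dist}(\nu,\mu_i)^2\le\frac Cp\,\mathrm{KL}(\nu\,\|\,\mu_i).\tag{5}$$
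Here $\operatorname{dist}$ is the $L^1$ Wasserstein distance. It refers to the Frobenius norm for matrices and to the Euclidean norm for vectors.

**Exact centering.** In the proofs we replace $\rho_{i,t}\Sigma_i$ by the matrices
$$J_{i,0}=0,\qquad J_{i,t+1}=\big[\mathbb E(\Lambda_{i,t}+H_i)^{-1}\big]^{-1}-\Lambda_{i,t}.$$
They satisfy $0\preceq J_{i,t}\preceq LI$. We claim that $\|J_{i,t}-\rho_{i,t}\Sigma_i\|\to0$ for fixed $t$.

We use the following case of the theorem of Rubio and Mestre (2011). Let $\widehat\Sigma=n^{-1}\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$, with $Z$, $\Sigma$ and $p/n$ as in Assumption 1. Then, for bounded deterministic vectors $y$, almost surely
$$y^\top\big[(\widehat\Sigma+I)^{-1}-(c\Sigma+I)^{-1}\big]y\to0,$$
where $c>0$ solves $1-c=(c/n)\operatorname{tr}[\Sigma(c\Sigma+I)^{-1}]$.

Apply this with $n=n_i$ and $\Sigma=(\alpha^2/\gamma_i)\Lambda^{-1/2}\Sigma_i\Lambda^{-1/2}$, where $\Lambda=I+\sum_{j\ne i}\rho_{j,t}\Sigma_j$. The equation for $c$ becomes (3), with $\rho=c\alpha^2/\gamma_i$. Since $y$ is arbitrary, bounded convergence gives
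$$\big\|\mathbb E(\Lambda+H_i)^{-1}-(\Lambda+\rho_{i,t+1}\Sigma_i)^{-1}\big\|\to0.$$
All matrices that we invert have spectra in a fixed compact subset of $(0,\infty)$, so the claim follows by induction.

Consequently $\mathcal M^{(t)}=m^{-1}\sum_\ell x_\ell^\top V_tx_\ell+o(1)$. The coefficients of the $b_i$ in $\hat\theta^{(t)}$ change by $o(1)$ in operator norm, so its risk also changes by $o(1)$.

With this choice, $\mathbb EW_{i,t}=0$. As a function of $H_i$, the matrix $W_{i,t}$ is bounded by $C$ in operator norm and is $C$-Lipschitz in Frobenius norm. Define the linear map
$$\mathcal T_{i,t}(Q)=\int W_{i,t}(H)^\top Q\,W_{i,t}(H)\,\mu_i(dH).$$
By (5), $\mathbb E(e^\top W_{i,t}y)^2\le C/p$ for unit vectors $e$ and $y$. Expanding $Q$ in its eigenvectors gives
$$\|\mathcal T_{i,t}(Q)\|\le C\operatorname{tr}(Q)/p\qquad\text{for }Q\succeq0.\tag{6}$$

### 7.3 Scores of a protocol

The risk is an average, so it is enough to prove lower bounds for deterministic protocols. Fix one, write $D_i=(X_i,Y_i)$, and let $\Pi_t$ be the transcript of the first $t$ rounds.

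We reveal a small part of the noise, in order to control the curvature of the likelihood. This device is adapted from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Fix $0<\delta\le1/(2L)$. Take standard Brownian motions $G_i$ in $\mathbb R^p$, standard Gaussian vectors $\zeta_i$, and a uniform time $\tau\in[0,\delta]$. They are independent of each other, of $\theta$ and of the designs. We realize the noise as
$$\varepsilon_i=X_iG_i(\delta)+(I-\delta X_iX_i^\top)^{1/2}\zeta_i .$$
This does not change the law of $(\theta,D_1,\dots,D_k)$. Put
$$\omega=(\tau,G_1(\tau),\dots,G_k(\tau)),\qquad \mathcal F_t=\sigma(\theta,\omega,\Pi_t).$$

Given $(\theta,\omega)$, the datasets are independent, $X_i$ has its original law, and
$$Y_i\mid X_i\sim\mathcal N(X_iz,\ I-\tau X_iX_i^\top)\quad\text{with }z=\theta+G_i(\tau).\tag{7}$$
Let $S_i$ be the gradient in $\theta$ of this log-likelihood. Given $(\theta,\omega,X_i)$, it has law $\mathcal N(0,H_i^\tau)$, where
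$$H_i^\tau=H_i(I-\tau H_i)^{-1},\qquad H_i^\tau\preceq2LI,\qquad H_i^\tau\preceq H_i+C\delta I.$$

The event $\{\Pi_t=\pi\}$ is an intersection of events $\{D_i\in E_i(\pi)\}$. Here $E_i(\pi)$ is the set of datasets on which machine $i$ sends its messages in $\pi$, given the earlier rounds of $\pi$. This has two consequences.

- **(F1)** Given $\mathcal F_t$, the datasets are independent.
- **(F2)** The law of $D_i$ given $\mathcal F_t$ is determined by $\mathcal F_{t-1}$ and machine $i$'s own message in round $t$. In particular, it is a function of $(\theta,\omega,\Pi_{t-1},D_i)$.

Let $q_i(\tau,z;\pi)$ be the probability of $E_i(\pi)$ under (7). It is smooth in $(\tau,z)$, and it is positive everywhere if $\pi$ has positive probability. Differentiating in $z$ under the integral, and evaluating at $z=\theta+G_i(\tau)$ and $\pi=\Pi_t$, we get
$$\bar S_{i,t}:=\nabla\log q_i=\mathbb E[S_i\mid\mathcal F_t],$$
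$$A_{i,t}:=-\nabla^2\log q_i=\mathbb E[H_i^\tau\mid\mathcal F_t]-\operatorname{Cov}(S_i\mid\mathcal F_t).$$
The Fisher information supplied by machine $i$ is
$$K_{i,t}=\mathbb E\bar S_{i,t}\bar S_{i,t}^\top=\mathbb EA_{i,t},\qquad K_{i,0}=0.$$

We will integrate by parts in $\theta$. If $g$ is the gradient of a smooth conditional log-density of $\theta$, then $\mathbb E[fg]=-\mathbb E\nabla f$ under that conditional law, whenever $f$ is smooth and $f$, $fg$ and $\nabla f$ are integrable. Integrability holds in every use below, since $S_i$, $\bar S_{i,t}$ and $A_{i,t}$ have moments of all orders.

**Lemma 5 (Basic estimates).** *The following hold for every $t$.*

1. *The law $\nu_{i,t}$ of $H_i$ given $\mathcal F_t$ satisfies $\mathbb E\operatorname{dist}(\nu_{i,t},\mu_i)^2\le CB/p$.*
2. *$\mathbb EA_{i,t}^2\preceq(2L/\delta)I$.*
3. *There is a symmetric matrix $\tilde A_{i,t}$, determined by $(\theta,\omega)$ and the law of $D_i$ given $\mathcal F_t$, such that*
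$$A_{i,t}\preceq\tilde A_{i,t}\preceq\mathbb E[H_i^\tau\mid\mathcal F_t],\qquad\|\tilde A_{i,t}\|\le\delta^{-2},\qquad\mathbb E\tilde A_{i,t}\preceq K_{i,t}+C\delta I.$$
4. *If the number $\hat y$ and the vector $v$ are functions of $\Pi_t$, then*
$$\mathbb E(\hat y-x^\top\theta)^2\ge2\,\mathbb Ex^\top v-\mathbb E\,v^\top\Big(I+\sum_iA_{i,t}\Big)v.\tag{8}$$

*Proof.* (1) The matrix $H_i$ is independent of $(\theta,\omega)$. So $\mathbb E\,\mathrm{KL}(\nu_{i,t}\|\mu_i)$ is the mutual information of $H_i$ and $\Pi_t$ given $(\theta,\omega)$, which is at most $B\log2$. Now use (5).

(2) By (7), $q=q_i(\cdot,\cdot\,;\pi)$ solves $\partial_\tau q+\frac12\Delta q=0$. For a unit vector $y$, let $N=(y^\top\nabla q)^2/q$. The Cauchy-Schwarz inequality gives $0\le N\le2L$, and differentiation gives
$$\big(\partial_\tau+\tfrac12\Delta\big)N=q\,\|(\nabla^2\log q)y\|^2.$$
Since $N$ is bounded, Itô's formula and localization show that, for fixed $\theta$,
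$$\int_0^\delta\mathbb E\big[q\,\|(\nabla^2\log q)y\|^2\big]\big(\tau,\theta+G_i(\tau)\big)\,d\tau\le\mathbb EN\big(\delta,\theta+G_i(\delta)\big).$$
Multiply by $\prod_{j\ne i}q_j(0,\theta;\pi)$. For every $\tau$, this factor is the mean of $\prod_{j\ne i}q_j(\tau,\theta+G_j(\tau);\pi)$. Summing over $\pi$ and averaging over $\theta$ therefore gives
$$\delta\,\mathbb E\|A_{i,t}y\|^2\le\mathbb E[(y^\top\bar S_{i,t})^2\mid\tau=\delta]\le2L.$$

(3) Let $\Gamma=\operatorname{Cov}(S_i\mid\mathcal F_t)$ and $\tilde A_{i,t}=A_{i,t}+(\Gamma-\delta^{-2}I)_+$. This caps the eigenvalues of $\Gamma$ at $\delta^{-2}$, which gives the first two claims. For the third, $(\Gamma-\delta^{-2}I)_+\preceq\delta^2\Gamma^2$, and $\mathbb E\Gamma^2\preceq(C/\delta)I$ by part 2.

(4) Given $(\omega,\Pi_t)$, the log-density of $\theta$ has gradient $g=\sum_i\bar S_{i,t}-\theta$, while $\hat y$ and $v$ are constant. Integration by parts gives
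$$\mathbb E[(\hat y-x^\top\theta)\,v^\top g]=\mathbb Ex^\top v,\qquad\mathbb E(v^\top g)^2=\mathbb E\,v^\top\Big(I+\sum_iA_{i,t}\Big)v.$$
Now expand $\mathbb E(\hat y-x^\top\theta-v^\top g)^2\ge0$. ∎

### 7.4 Fisher information in deterministic directions

For a deterministic matrix $Q\succeq0$, write
$$\operatorname{err}(Q)=\delta\operatorname{tr}Q+\delta^{-2}\|Q\|_F\sqrt{B/p}.$$

**Lemma 6 (Information bounds).** *For every $t\ge1$ and $Q\succeq0$:*

1. $\operatorname{tr}K_{i,t}\le CB$.
2. $\operatorname{tr}Q(K_{i,t}-J_{i,1})\le C\operatorname{err}(Q)+C(B/p)\operatorname{tr}Q$.
3. $\operatorname{tr}Q(K_{i,t}-J_{i,t})\le C_t\operatorname{err}(Q)$.

*Only the last constant depends on $t$.*

*Proof.* The first part is the sub-Gaussian bound of Barnes et al. (2020). Condition on $(\theta,\omega)$, so that $\mathbb Ee^{y^\top S_i}\le e^{L\|y\|^2}$. On a transcript of conditional probability $P$, Jensen's inequality gives $y^\top\bar S_{i,t}\le L\|y\|^2+\log(1/P)$. Optimizing over $y$ gives $\|\bar S_{i,t}\|^2\le4L\log(1/P)$. The mean of $\log(1/P)$ is at most $B\log2$.

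For the other parts we prove that, for all $t,r\ge0$,
$$\operatorname{tr}Q(K_{i,t+1}-J_{i,r+1})\le\sum_{j\ne i}\operatorname{tr}\big[\mathcal T_{i,r}(Q)(K_{j,t}-J_{j,r})\big]+C\operatorname{err}(Q).\tag{9}$$
Abbreviate $W=W_{i,r}$, $\bar S=\bar S_{i,t+1}$, $A=A_{i,t+1}$ and $Q'=\mathcal T_{i,r}(Q)$. Define
$$c=\sum_{j\ne i}\bar S_{j,t}-\theta,\qquad g=S_i+c,\qquad\xi=S_i+Wg=(I+W)S_i+Wc.$$
The idea is that the correction $Wg$ is almost uncorrelated with $\bar S$. So $\xi$ can replace $S_i$ in bounding the information.

Given $(\omega,\Pi_t,D_i)$, the log-density of $\theta$ has gradient $g$. Under this conditioning $W$ is constant and, by (F2), both $\bar S$ and $c$ are smooth functions of $\theta$. Integration by parts gives
$$\mathbb E[Wg\bar S^\top]=\mathbb E[WA],\qquad\mathbb E[gc^\top\mid X_i]=I+\sum_{j\ne i}\mathbb E[A_{j,t}\mid X_i].\tag{10}$$
Also $\mathbb ES_i\bar S^\top=K_{i,t+1}$. Expanding $\mathbb E(\xi-\bar S)^\top Q(\xi-\bar S)\ge0$ therefore yields
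$$\operatorname{tr}QK_{i,t+1}\le\mathbb E\xi^\top Q\xi-2\,\mathbb E\operatorname{tr}(QWA).\tag{11}$$

Condition on $\mathcal F_{t+1}$, which fixes $A$. The function $H\mapsto\operatorname{tr}(QW(H)A)$ has mean zero under $\mu_i$ and Lipschitz constant $C\|AQ\|_F$. By parts 1 and 2 of Lemma 5,
$$|\mathbb E\operatorname{tr}(QWA)|\le C\,\mathbb E\big[\|AQ\|_F\operatorname{dist}(\nu_{i,t+1},\mu_i)\big]\le C\delta^{-1/2}\|Q\|_F\sqrt{B/p}.\tag{12}$$

Next we compute the second moment of $\xi$. For $j\ne i$, (F1) gives $\bar S_{j,t}=\mathbb E[S_j\mid\mathcal F_t,D_i]$. Hence $\mathbb E[c\mid\theta,\omega,D_i]=-\theta$, and so $\mathbb E[S_ic^\top\mid X_i]=0$. With (10), this gives
$$\mathbb E\xi\xi^\top=\mathbb E\big[(I+W)H_i^\tau(I+W)^\top+WW^\top\big]+\sum_{j\ne i}\mathbb E[WA_{j,t}W^\top].$$

In the last sum, bound $A_{j,t}$ by $\tilde A_{j,t}$ and condition on $\mathcal F_t$. The function $H\mapsto\operatorname{tr}(QW(H)\tilde A_{j,t}W(H)^\top)$ has Lipschitz constant $C\delta^{-2}\|Q\|_F$, and its mean under $\mu_i$ is $\operatorname{tr}(Q'\tilde A_{j,t})$. Parts 1 and 3 of Lemma 5, together with $\operatorname{tr}Q'\le C\operatorname{tr}Q$, give
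$$\mathbb E\operatorname{tr}(QWA_{j,t}W^\top)\le\operatorname{tr}(Q'K_{j,t})+C\operatorname{err}(Q).$$

Finally, let $\Lambda=\Lambda_{i,r}$. Since $I+W=(\Lambda+J_{i,r+1})(\Lambda+H_i)^{-1}$, we have
$$\mathbb E[(I+W)(\Lambda+H_i)(I+W)^\top]=\Lambda+J_{i,r+1}.$$
As $\mathbb EW=0$, this says that $\mathbb E[(I+W)H_i(I+W)^\top+W\Lambda W^\top]=J_{i,r+1}$. Using $H_i^\tau\preceq H_i+C\delta I$, we conclude that
$$\mathbb E\xi^\top Q\xi\le\operatorname{tr}QJ_{i,r+1}+\sum_{j\ne i}\operatorname{tr}Q'(K_{j,t}-J_{j,r})+C\operatorname{err}(Q).$$
Together with (11) and (12), this proves (9).

Part 2 follows from (9) with $r=0$, using (6) and part 1. Part 3 follows from (9) with $r=t$ by induction, because $K_{i,0}=J_{i,0}=0$ and $\operatorname{err}(Q')\le C\operatorname{err}(Q)$. ∎

### 7.5 The backward vectors cannot be anticipated

Fix integers $a\ge0$ and $1\le d\le r$, a target with $\|x\|\le C$, and a deterministic protocol with $T=a+d$ rounds and $o(p^2)$ bits.

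We enlarge the protocol by running the backward recursion alongside it. In round $a+s$, machine $i$ also broadcasts $w_{i,s}$, now defined as $W_{i,r-s}^\top u_{i,s-1}$ rounded to the grid $p^{-1}\mathbb Z^p$. The vectors $u_{i,s}$, $v$ and $v_i$ are defined from these as before. All of them have norm at most $C$, and they differ from their unrounded versions by $O(p^{-1/2})$. So (2) holds up to an error $O(p^{-1/2})$.

The extra messages cost $O(p\log p)$ bits. Below, $B$ and all the objects of Section 7.3 refer to the enlarged protocol, so we still have $B=o(p^2)$.

We compare the recursion with one that uses fresh designs. Let $\check H_i\sim\mu_i$ be independent of each other and of everything else. Write $\mathcal L$ for a conditional law, and set
$$\check w_{i,s}=W_{i,r-s}(\check H_i)^\top u_{i,s-1},$$
$$\Delta_s=\sum_i\mathbb E\operatorname{dist}\big(\mathcal L(w_{i,s}\mid\mathcal F_{a+s-1}),\ \mathcal L(\check w_{i,s}\mid\mathcal F_{a+s-1})\big).$$
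If $a=0$, then $\Delta_1=O(p^{-1/2})$, because the designs are independent of $\mathcal F_0$.

Define deterministic matrices by
$$N_{i,0}=V_rxx^\top V_r,\qquad N_{i,s}=\sum_{j\ne i}\mathcal T_{j,r-s}(N_{j,s-1}).$$
By (6), $\|N_{i,s}\|\le C/p$ for $s\ge1$.

**Lemma 7 (Conditional moments of the backward vectors).** *Suppose that $\Delta_1\to0$. Then, for $1\le s\le d$,*
$$\mathbb E\big\|\mathbb E[w_{i,s}\mid\mathcal F_{a+s-1}]\big\|\to0,\qquad\mathbb E\big\|\mathbb E[u_{i,s}u_{i,s}^\top\mid\mathcal F_{a+s-1}]-N_{i,s}\big\|_{\rm tr}\to0.\tag{13}$$
*Moreover, $\mathbb Ex^\top v=x^\top V_rx+o(1)$, and*
$$\mathbb E\Big[\|v\|^2+\sum_i\big(v_i^\top H_iv_i+u_{i,d}^\top J_{i,r-d}u_{i,d}\big)\Big]=x^\top V_rx+o(1).\tag{14}$$

*Proof.* We use induction on $s$, with the hypothesis
$$\Delta_s\to0,\qquad\mathbb E\big\|\mathcal T_{i,r-s}(u_{i,s-1}u_{i,s-1}^\top-N_{i,s-1})\big\|_{\rm tr}\to0\quad\text{for all }i.\tag{15}$$
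This holds for $s=1$. Assume it for some $s$, and write $\mathcal F=\mathcal F_{a+s-1}$.

*Step 1: (15) implies (13).* Given $\mathcal F$, the vectors $w_{j,s}$ are independent by (F1), and so are the $\check w_{j,s}$. Hence the conditional laws of $u_{i,s}$ and of $\check u=\sum_{j\ne i}\check w_{j,s}$ are at expected distance at most $\Delta_s$. Each $\check w_{j,s}$ has conditional mean zero, and
$$\check N:=\mathbb E[\check u\check u^\top\mid\mathcal F]=\sum_{j\ne i}\mathcal T_{j,r-s}(u_{j,s-1}u_{j,s-1}^\top).$$
We have $\|\check N\|\le C/p$ by (6), and $\mathbb E\|\check N-N_{i,s}\|_{\rm tr}\to0$ by (15). On bounded sets, the map $y\mapsto yy^\top$ is Lipschitz into the trace norm. This proves (13).

For the next two steps let $s<d$, and write $W=W_{i,r-s-1}$ and $\mathcal T=\mathcal T_{i,r-s-1}$.

*Step 2: the second limit in (15) for $s+1$.* The map $\mathcal T$ is bounded by $C$ in trace norm. By Step 1, it is therefore enough to show that $\mathbb E\|\mathcal T(\check u\check u^\top-\check N)\|_{\rm tr}\to0$.

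The $(b,c)$ entry of $\mathcal T(yy^\top)$ is $y^\top P_{bc}y$, where $P_{bc}$ is the cross-covariance of columns $b$ and $c$ of $W$. By (5), the $p^2\times p^2$ covariance matrix of the entries of $W$ has operator norm at most $C/p$. Hence
$$\sum_{b,c}\|P_{bc}\|_F^2\le p^2(C/p)^2\le C.$$
For any matrix $P$, applying (5) to the $\check H_j$ gives
$$\operatorname{Var}(\check u^\top P\check u\mid\mathcal F)\le\frac Cp\,\mathbb E\big[\|(P+P^\top)\check u\|^2\mid\mathcal F\big]\le\frac Cp\|P\|_F^2\|\check N\|\le\frac C{p^2}\|P\|_F^2.$$
Summing over $P=P_{bc}$, we get $\mathbb E\|\mathcal T(\check u\check u^\top-\check N)\|_F^2\le C/p^2$. So the expected trace norm is at most $C/\sqrt p$.

*Step 3: $\Delta_{s+1}\to0$.* Let $\nu=\nu_{i,a+s}$. Take an optimal coupling $(H,H')$ of $\nu$ and $\mu_i$, and put $\Xi=W(H)-W(H')$. Given $\mathcal F_{a+s}$, the vector $u_{i,s}$ is fixed and $H_i\sim\nu$. So the $i$-th distance in $\Delta_{s+1}$ is at most
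$$p^{-1/2}+\mathbb E_{H,H'}\|\Xi^\top u_{i,s}\|.$$

Now condition on $\mathcal F$ and $D_i$. By (F2), this fixes $\nu$, and hence the coupling. By (F1), it leaves the law of $u_{i,s}$ given $\mathcal F$ unchanged. Let $e=\|\mathbb E[u_{i,s}u_{i,s}^\top\mid\mathcal F]-N_{i,s}\|_{\rm tr}$. For fixed $H$ and $H'$,
$$\mathbb E\big[\|\Xi^\top u_{i,s}\|^2\mid\mathcal F,D_i\big]\le\|\Xi\|_F^2\|N_{i,s}\|+\|\Xi\|^2e\le\frac Cp\|H-H'\|_F^2+Ce.$$
Take square roots and average. By Lemma 5(1), the $i$-th term of $\Delta_{s+1}$ is at most
$$p^{-1/2}+C\sqrt B/p+C(\mathbb Ee)^{1/2},$$
which tends to zero. This completes the induction.

*Step 4: the remaining claims.* The formula for $\mathbb Ex^\top v$ follows from the first limit in (13). Next, take the inner product of (2) with $v$, writing $v=v_i+u_{i,d}$ in the $i$-th summand. This shows that $\mathbb Ex^\top v$ equals the left side of (14), up to $o(1)$ and the cross terms
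$$\mathbb E\,u_{i,d}^\top(H_i+J_{i,r-d})v_i.$$
Given $\mathcal F_{T-1}$, the bounded vector $(H_i+J_{i,r-d})v_i$ is a function of $D_i$, while $u_{i,d}$ is independent of $D_i$. By (13), the cross terms tend to zero. ∎

### 7.6 Proof of Theorem 2

Part 1 corresponds to $a=0$ and $d=T$. In both parts we put $T=a+d$ and $r=a+2d$, so that $r-d=T$.

**Lower bound when $\Delta_1\to0$.** Let $d\ge1$ and let $x$ be deterministic. Enlarge the protocol as in Section 7.5, so that $v$ is a function of the transcript. Abbreviate $u_i=u_{i,d}$, $N_i=N_{i,d}$ and $\tilde A_i=\tilde A_{i,T}$. By Lemma 5(3),
$$\mathbb Ev^\top A_{i,T}v\le\mathbb Ev_i^\top\tilde A_iv_i+2\,\mathbb Ev_i^\top\tilde A_iu_i+\mathbb Eu_i^\top\tilde A_iu_i.$$
We bound the three terms, with $\delta$ fixed.

The vector $v_i$ is $\mathcal F_T$-measurable, and $\tilde A_i\preceq\mathbb E[H_i^\tau\mid\mathcal F_T]$. So the first term is at most $\mathbb Ev_i^\top H_iv_i+C\delta$.

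Given $\mathcal F_{T-1}$, both $v_i$ and $\tilde A_i$ are functions of $D_i$, the latter by (F2). The vector $u_i$ is independent of $D_i$ by (F1). Since $\|\tilde A_i\|\le\delta^{-2}$, (13) shows that the second term is $o(1)$ and that the third is $\operatorname{tr}(N_i\mathbb E\tilde A_i)+o(1)$.

Because $\|N_i\|\le C/p$, we have
$$\operatorname{err}(N_i)\le C\delta+C\delta^{-2}\sqrt B/p=C\delta+o(1).$$
Lemma 5(3), Lemma 6(3) and (13) now give
$$\operatorname{tr}(N_i\mathbb E\tilde A_i)\le\operatorname{tr}(N_iJ_{i,T})+C\delta+o(1)=\mathbb Eu_i^\top J_{i,T}u_i+C\delta+o(1).$$

Summing over $i$ and using (14), we obtain
$$\mathbb E\,v^\top\Big(I+\sum_iA_{i,T}\Big)v\le x^\top V_rx+C\delta+o(1).$$
By (8) and Lemma 7, the risk is at least $x^\top V_rx-C\delta-o(1)$. Letting $\delta\to0$ after $p\to\infty$ proves the lower bound in part 1.

**Lower bound for a late target.** First let $d\ge1$. For each value of $x$ we have a protocol as above, with a corresponding quantity $\Delta_1(x)$. The first $a$ rounds do not depend on $x$, so neither does $\nu_{i,a}$. Also $\mathbb Eu_{i,0}u_{i,0}^\top\preceq CI/p$. The coupling in Step 3 of Lemma 7, now averaged over $x$, therefore gives
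$$\mathbb E\Delta_1(x)\le Cp^{-1/2}+C\sqrt B/p\to0.$$
So there are sets of targets, with probability tending to one, on which $\Delta_1(x)\to0$ uniformly. The bound just proved holds uniformly on these sets. Since $x^\top V_rx$ is bounded, averaging over $x$ gives the claim.

If $d=0$, the transcript does not depend on $x$. Use (8) with $v=V_ax$ and average over $x$. The risk is at least
$$\mathbb Ex^\top V_ax-\sum_i\operatorname{tr}Q(K_{i,a}-J_{i,a}),\qquad Q=V_a\mathbb E[xx^\top]V_a\preceq CI/p.$$
By Lemma 6(3), the sum is at most $C\delta+o(1)$.

**Risk of the forward estimator.** Fix any level $r\ge1$, and use Theorem 1 with depth $r$. Since $h_{i,0}=0$ and $J_{i,0}=0$, the identities (1) and (2) give
$$x^\top(\hat\theta^{(r)}-\theta)=\sum_iv_i^\top(b_i-H_i\theta)-v^\top\theta.$$
The vectors $v$ and $v_i$ depend only on the designs. So the mean square of this error is $\mathbb E[\|v\|^2+\sum_iv_i^\top H_iv_i]$. Apply (14), with $a=0$ and depth $r$, to the protocol that sends nothing. We get
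$$\mathbb E\big(x^\top\hat\theta^{(r)}-x^\top\theta\big)^2=x^\top V_rx+o(1).\tag{16}$$

To compute this estimator for $r=a+2d$, run the forward recursion in all $T$ rounds and the backward recursion in the last $d$ rounds, and use (1). It remains to encode the messages.

**Rounding.** We treat $m$ targets at once, for later use. Fix $0<\eta<1$. To send a vector $y\in\mathbb R^N$, a machine declares failure if $\|y\|^2>N/\eta^2$. Otherwise it rounds the coordinates, independently and without bias, to neighboring points of $\eta\mathbb Z$. A volume bound shows that there are at most $(C/\eta^2)^N$ possible results. If any machine fails, the server returns zero.

We send three kinds of vectors in this way:

- the forward vectors $h_{i,t}$, with $N=p$;
- the vectors $\sqrt p\,w_{i,s}$, stacked over the targets, with $N=mp$;
- the numbers $v_i^\top b_i$, stacked over the targets, with $N=m$.

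Consider first the procedure with failures disabled. Given the data, the rounding errors are uncorrelated and centered, with covariance at most $\eta^2I$. The recursions are affine, with bounded coefficient matrices that depend only on the designs. So the error in $h_{i,t}$ is centered, with covariance at most $C\eta^2I$. The errors in $u_{i,d}$ and $v_i$ are centered, with covariance at most $C\eta^2I/p$, and they are conditionally independent of the forward errors.

Moreover, $\|u_{i,d}\|\le C$. Given the designs, the unrounded vectors $b_i$ and $h_{i,t}$ are centered with covariance at most $CI$. Expanding the right side of (1) now shows that rounding changes it by $O(\eta)$ in $L^2$. The same bounds give $\mathbb E\|y\|^2\le CN$ for every message.

Hence a failure has probability $O(\eta^2)$. The loss of the zero estimator has a bounded second moment, so failures add $O(\eta)$ to the risk. The protocol uses $O(mp\log(C/\eta))$ bits, and by (16) its risk is at most $\mathcal M^{(r)}+C\eta+o(1)$. If $B\gg mp$, we can let $\eta\to0$ slowly. Taking $m=1$, and averaging over $x$ in part 2, finishes the proof. ∎

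### 7.7 Proof of Theorem 3

**Lower bounds.** Use (8) with the deterministic direction $v=V_rx_\ell$, and average over $\ell$. The risk is at least
$$\frac1m\sum_\ell x_\ell^\top V_rx_\ell-\sum_i\operatorname{tr}Q(K_{i,T}-J_{i,r}),\qquad Q=\frac1m\sum_\ell V_rx_\ell x_\ell^\top V_r.$$
The matrix $Q$ has rank at most $m$ and norm at most $C/m$. Therefore
$$\operatorname{tr}Q\le C,\qquad\operatorname{err}(Q)\le C\delta+C\delta^{-2}\sqrt{B/(mp)}.$$
We bound the subtracted sum in the first three regimes.

1. If $B\ll m$, take $r=0$. By Lemma 6(1), the sum is at most $CB/m=o(1)$.
2. If $B\ll p$, take $r=1$. By Lemma 6(2), the sum is at most $C\delta+o(1)$, uniformly in $T$.
3. If $B\ll mp$, take $r=T$. By Lemma 6(3), the sum is at most $C\delta+o(1)$.

Then let $\delta\to0$. In the fourth regime, apply the lower bound of Theorem 2 to each target. In the fifth, $\mathcal M^{(\infty)}$ is the Bayes risk given all the data.

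**Upper bounds.** In the first regime, return zero. In the next three we use (16) and the rounding scheme of Section 7.6.

In the second regime, machine $i$ sends the $m$ numbers $x_\ell^\top V_1h_{i,1}$, which have bounded second moments. Their sums over $i$ are the values $x_\ell^\top\hat\theta^{(1)}$. In the third, the machines send only the forward vectors, at a cost of $O(p\log(C/\eta))$ bits. The fourth regime was treated in Section 7.6.

In the fifth regime, machine $i$ sends $b_i$ and the upper triangle of $\sqrt p\,H_i$ by the same scheme, using $O(p^2\log(C/\eta))$ bits. Given the data, the error in $H=\sum_iH_i$ is a symmetric matrix with independent centered entries bounded by $k\eta/\sqrt p$. Its expected squared operator norm is $O(\eta^2)$ (Vershynin, 2018, Section 4.4).

The server replaces the received matrix by its positive part, which at most doubles the error because $H\succeq0$. It then computes the ridge estimator. By the resolvent identity, each prediction differs from the centralized one by $O(\eta)$ in $L^2$. Failures are handled as before, and we let $\eta\to0$ slowly. ∎

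### 7.8 Proof of Proposition 4

Let $f(z)=z/(1+z)$ and $r_{i,t}=\rho_{i,t}/\alpha^2$. In this proof we put $z_t=\alpha^{-2}+\sum_ir_{i,t}$, for finite $k$. Equation (3) becomes
$$\gamma_ir_{i,t+1}=f(c+r_{i,t+1}),\qquad c=\alpha^{-2}+\sum_{j\ne i}r_{j,t}.\tag{17}$$
Let $z_\infty$ be the positive root of $z=\alpha^{-2}+f(z)/\gamma$. Applying the theorem of Rubio and Mestre to the pooled design gives $\mathrm{ARE}_t=z_t/z_\infty$.

The ratio $r/f(c+r)=r+r/(c+r)$ increases strictly in $r$ and decreases strictly in $c$. So the solution of (17) increases strictly with $c$. The numbers $f(z_\infty)/\gamma_i$ form a fixed point of the recursion. By induction, $r_{i,t}$ increases strictly in $t$ and stays below this fixed point. Thus $z_t<z_{t+1}<z_\infty$, and
$$z_{t+1}\ge\alpha^{-2}+f(z_t)/\gamma.\tag{18}$$

Put $e_t=z_\infty/z_t-1$. By (18), $z_\infty/z_{t+1}\le f(z_\infty)/f(z_t)$, which is the same as
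$$e_{t+1}\le\frac{e_t}{1+z_\infty}.$$
This proves part 1. Since $e_0\le\alpha^2z_\infty$, it also gives $e_1\le\alpha^2$. The equation for $z_\infty$ implies $1+z_\infty\ge1/\gamma$, and the first bound in part 2 follows.

For the second bound, $z_\infty-z_0=f(z_\infty)/\gamma\le z_\infty/\gamma$. Since $f$ is 1-Lipschitz, (18) gives $z_\infty-z_{t+1}\le(z_\infty-z_t)/\gamma$, and the bound follows by induction.

If $\gamma_i=k\gamma$, then $r_{i,t}\le1/(k\gamma)$. So the argument of $f$ in (17) is $z_t+O(1/k)$, and summing over $i$ gives part 3.

In the setting of part 4, (17) and $f(z)\le z$ give $r_{i,t+1}\le\alpha^{-2}+r_{j,t}$ for $j\ne i$. Hence $z_t\le(2t+1)/\alpha^2$. Also $z_\infty^2=(1+z_\infty)/\alpha^2$, so $z_\infty\ge1/\alpha$. ∎
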